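# Beyond the $T^{-1/2}$ Rate for Performative Prediction with Nonconvex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to find a stationary performative stable (SPS) solution when the loss is smooth and non-convex. Li and Wai (2024) showed that, with $T$ samples, SGD with greedy deployment reaches squared gradient norm $O(T^{-1/2})$ plus a bias $O(\sigma_0\epsilon+\epsilon^2)$. Here $\epsilon$ is the sensitivity and $\sigma_0^2$ is the gradient variance. Under the same assumptions, we obtain the rate $O(T^{-2/3})$ and a variance-free bias $O(\epsilon^2)$, with no logarithmic or dimension factors. Under total variation sensitivity, our scheme uses only stochastic gradients. Under Wasserstein sensitivity, it uses a Lipschitz extension that may be expensive to compute, so we also give gradient-only versions with rates $O(T^{-3/5})$ and $O((d/T)^{2/3})$. Finally, we show that the Lipschitz property behind the earlier analysis is too weak to give any dimension-free first-order rate faster than $T^{-1/2}$.

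## 1 Introduction

A lender who publishes a scoring rule changes the applications that it later receives. Performative prediction (Perdomo et al., 2020) models such feedback by letting the data distribution depend on the deployed model. The performative risk is

$$V(\theta):=\mathbb E_{Z\sim\mathcal D(\theta)}[\ell(\theta;Z)],\qquad\theta\in\mathbb R^d.$$

The basic training method is SGD with greedy deployment (SGD-GD) (Mendler-Dünner et al., 2020):

$$\theta_{t+1}=\theta_t-\gamma\nabla\ell(\theta_t;Z_{t+1}),\qquad Z_{t+1}\sim\mathcal D(\theta_t).$$

Let $F(\theta):=\mathbb E_{Z\sim\mathcal D(\theta)}\nabla\ell(\theta;Z)$. For smooth non-convex losses, Li and Wai (2024, Theorem 1 and Corollary 1) proved that a random iterate $\hat\theta$ satisfies

$$\mathbb E\|F(\hat\theta)\|^2\le O(T^{-1/2})+4\bar\epsilon\big(\sigma_0+(1+\sigma_1^2)\bar\epsilon\big),\tag{1}$$

where $\bar\epsilon$ is proportional to the sensitivity and $\sigma_0,\sigma_1$ are noise parameters. Minibatching lowers the bias to $O(\bar\epsilon^2)$, but the rate in the number of samples stays at $T^{-1/2}$.

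For a fixed distribution, variance reduction gives $T^{-2/3}$ (Fang et al., 2018) by evaluating one sample at two nearby models. Here the two models induce different distributions, and the learner cannot observe how one individual would respond to both. This paper shows how to reduce variance without such paired observations.

| Source | Sensitivity | First-order | Rate in samples | Bias |
|---|---|---|---|---|
| Li and Wai (2024) | TV or $W_1$ | yes | $T^{-1/2}$ | $O(\sigma_0\bar\epsilon+\bar\epsilon^2)$ |
| same, with minibatches | TV or $W_1$ | yes | $T^{-1/2}$ | $O(\bar\epsilon^2)$ |
| **Theorem 1(a)** | TV | yes | $T^{-2/3}$ | $(1+\alpha)\bar\epsilon^2$ |
| **Theorem 1(b)** | $W_1$ | no | $T^{-2/3}$ | $(1+\alpha)\bar\epsilon^2$ |
| **Theorem 1(c)** | $W_1$ | yes | $T^{-3/5}$ | $(1+\alpha)\bar\epsilon^2$ |
| **Theorem 1(d)** | S | yes | $(d/T)^{2/3}$ | $(1+\alpha)\bar\epsilon^2$ |

*Table 1. Comparison of guarantees. The constant $\alpha>0$ is arbitrary. Condition S is implied by both the TV and the $W_1$ conditions (§3).*

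**Related Works.** The closest improvement of (1) is SPRINT (Xie et al., 2026), which reaches an $O(\epsilon^2+\epsilon^4)$ neighborhood at a rate inversely proportional to the number of iterations. It assumes a finite population, computes an exact gradient over that population in each epoch, and additionally requires $\nabla\ell$ to be Lipschitz in the data. We use none of these. Anagnostides et al. (2026) prove hardness results for computing stable points, and Farina and Perdomo (2026) obtain stable mixtures from no-regret learning. Zeroth-order methods target stationary points of $V$, at a dimension-dependent cost (Hikima and Takeda, 2025).

Our outer loop adapts recursive and nested variance reduction (Fang et al., 2018; Zhou et al., 2018), in the binary-tree form of Arora et al. (2023). Our lower bound uses the probabilistic zero-chains and random rotations of Arjevani et al. (2023).

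**Our Contributions.**

- We reduce the search for SPS solutions to estimating increments of $F$, losing only constant factors.
- We construct increment estimators from unpaired samples. They improve both the rate and the bias in (1), with no added assumption.
- We determine the first-order complexity under condition S alone, for targets between the two bias levels $\bar\epsilon^2$ and $\sigma_0\bar\epsilon$. This separates S from the TV and $W_1$ conditions.

§2 describes the setting, §3 gives the upper bounds, and §4 gives the lower bound. Longer proofs are in the appendices.

**Notations.** Norms are Euclidean, and $\nabla$ acts on the first argument. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The constant $C_\alpha$ depends only on $\alpha$ and may change between occurrences.

## 2 Stationary Condition and Sampling Model

The sample space $\mathsf Z$ is a Borel subset of a Euclidean space. Write $J(\theta_1;\theta_2):=\mathbb E_{Z\sim\mathcal D(\theta_2)}\ell(\theta_1;Z)$, so that $V(\theta)=J(\theta;\theta)$ and $F(\theta)=\nabla J(\theta;\theta)$.

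**Definition 1** (Li and Wai, 2024). A point $\theta$ is a *$\delta$-SPS solution* if $\|F(\theta)\|^2\le\delta$.

A scheme learns about $\mathcal D$ only by deploying a model $\theta$ and drawing independent samples from $\mathcal D(\theta)$. It may store samples, and it knows the constants in the assumptions below.

A scheme is *first-order* if it accesses the loss only through values and gradients of $\ell(\cdot;Z)$ for samples $Z$ already drawn. Such an evaluation requires no deployment. The *cost* of a first-order scheme is its number of samples plus its number of evaluations. For other schemes, which may use full knowledge of $\ell$, the cost counts samples only.

## 3 Main Results

We work with the assumptions of Li and Wai (2024). The first two are always in force.

**A1.** Each $\nabla\ell(\cdot;z)$ is $L$-Lipschitz with $L>0$, and $\ell\ge\ell^\star>-\infty$.

**A2.** For $Z\sim\mathcal D(\theta_2)$, the vector $\nabla\ell(\theta_1;Z)$ has mean $\nabla J(\theta_1;\theta_2)$ and variance at most $\sigma_0^2+\sigma_1^2\|\nabla J(\theta_1;\theta_2)\|^2$.

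The distribution shift obeys one of two alternatives.

**W.** $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$, and $|\ell(\theta;z)-\ell(\theta;z')|\le L_0\|z-z'\|$. Set $\bar\epsilon:=L_0\epsilon$.

**C.** $\delta_{TV}(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$, and $|\ell|\le\ell_{\max}$. Set $\bar\epsilon:=2\ell_{\max}\epsilon$.

We take the Euclidean transport cost in $W_1$; the $\ell_1$ cost gives a stronger assumption. By Lemmas 2 and 3 of Li and Wai (2024), either alternative implies

**S.** $|J(\theta;\theta_1)-J(\theta;\theta_2)|\le\bar\epsilon\|\theta_1-\theta_2\|$ for all $\theta,\theta_1,\theta_2$.

Fix $\Delta>0$ with $V(\theta_0)-\ell^\star\le\Delta$. For a random sequence $a$, let $[a]^2:=\frac1N\sum_{t=0}^{N-1}\mathbb E\|a_t\|^2$. We begin with a descent lemma for arbitrary directions.

**Lemma 1.** *Assume A1 and S. Let $\theta_{t+1}=\theta_t-\gamma v_t$, where $\gamma=\beta/L>0$ and the $v_t$ are square integrable. Then $\nu:=[v]$ and $e:=[v-F(\theta)]$ satisfy*

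$$(1-\beta/2)\,\nu^2\le\frac{L\Delta}{\beta N}+(\bar\epsilon+e)\,\nu.$$

*Proof.* By S and then A1,

$$V(\theta_{t+1})\le J(\theta_{t+1};\theta_t)+\gamma\bar\epsilon\|v_t\|\le V(\theta_t)-\gamma\langle F(\theta_t),v_t\rangle+\tfrac{\beta\gamma}{2}\|v_t\|^2+\gamma\bar\epsilon\|v_t\|.$$

Use $\langle F(\theta_t),v_t\rangle\ge\|v_t\|^2-\|v_t-F(\theta_t)\|\|v_t\|$. Sum over $t$, take expectations, and apply Cauchy–Schwarz. ∎

It therefore suffices to track $F(\theta_t)$ cheaply.

### 3.1 Sufficient Conditions for Tracking the Gradient

Fix $\theta,\theta'$ and put $r:=\|\theta-\theta'\|$. Split the increment of $F$ as

$$F(\theta)-F(\theta')=\big(\nabla J(\theta;\theta')-\nabla J(\theta';\theta')\big)+c,\qquad c:=\nabla J(\theta;\theta)-\nabla J(\theta;\theta').$$

Averaging $\nabla\ell(\theta;Z')-\nabla\ell(\theta';Z')$ over $M$ samples from $\mathcal D(\theta')$ estimates the first part with mean squared error at most $L^2r^2/M$. The difficulty lies in the *drift* $c$. Its size is controlled by Landau's inequality.

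**Lemma 2.** *If $|h|\le A$ on $\mathbb R^d$ and $\nabla h$ is $\lambda$-Lipschitz, then $\|\nabla h\|^2\le2\lambda A$.*

*Proof.* With $g=\nabla h(y)$, smoothness gives $2A\ge h(y+g/\lambda)-h(y-g/\lambda)\ge\|g\|^2/\lambda$. ∎

Put $A:=\bar\epsilon r$ and $h(y):=J(\theta+y;\theta)-J(\theta+y;\theta')$. Then $\nabla h$ is $2L$-Lipschitz, and

$$c=\nabla h(0),\qquad|h|\le A,\qquad\|\nabla h\|^2\le H:=4LA.\tag{2}$$

Ignoring the drift thus leaves a squared error of order $L\bar\epsilon r$. We want to divide this error by a factor $n$, using a number of samples that does not grow with the noise.

**Definition 2.** An *increment estimator of order $k\in\{2,3\}$ and overhead $\Lambda$* takes $\theta,\theta'$ and integers $n\ge1$, $M\ge n^k$. It uses predetermined numbers of fresh samples from $\mathcal D(\theta)$ and $\mathcal D(\theta')$, and has cost $\lesssim\Lambda M$. Its output $G=G(\theta,\theta';n,M)$ satisfies

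$$\mathbb E\|G-F(\theta)+F(\theta')\|^2\lesssim\frac{L^2r^2}{n^2}+\frac{L\bar\epsilon r}{n}+\mathbf 1_{\{k=3\}}\frac{n^3s^2}{M^2},\tag{3}$$

where $s^2:=\sigma_0^2+\sigma_1^2(\|F(\theta)\|^2+L\bar\epsilon r)$.

**Control variates.** One approach is to subtract from $\nabla\ell(\theta;z)$ a nearby function of $z$ whose mean barely reacts to deployment.

**Lemma 3.** *Under A1 and A2, estimators of order 2 exist:*

1. *under C, first-order, with $\Lambda=1$;*
2. *under W, with $\Lambda=1$;*
3. *under S, first-order, with $\Lambda=d$.*

See Appendix A. In the second case the control variate is a Kirszbraun extension, which we do not know how to evaluate efficiently.

**Hybrid probes.** The next estimator needs neither an extension nor a dimension factor. Gradient differences give low-variance access to $\nabla h(0)-\nabla h(y)=c-\nabla h(y)$. Since $h$ is bounded, its average slope along a long segment is small. Given a guess $x$, a random point $y$ on a segment in direction $c-x$ would therefore give an observation that improves the guess. A similar use of segments appears in nonsmooth optimization (Zhang et al., 2020).

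The direction $c-x$ is unknown. We imitate the segment by a sum of stochastic gradients in which samples from $\mathcal D(\theta')$ are replaced one at a time by samples from $\mathcal D(\theta)$, as in Lindeberg's method. The transport coupling is needed only in the analysis.

**Lemma 4.** *Under A1, A2 and W, there is a first-order estimator of order 3 with $\Lambda=1$.*

See Appendix B.

### 3.2 Convergence with Non-convex Loss

Choose an epoch length $q=2^I$, a horizon $N$ divisible by $q$, a batch size $B$ and a constant $K\ge1$. Let $b(t):=\gcd(t,q)$, and say that $t$ has *level* $i$ if $b(t)=q2^{-i}$. For $1\le i\le I$, set

$$n_i=\lfloor Kq\,2^{-7i/8}\rfloor,\qquad M_i=\lceil B\,2^{-5i/4}\rceil.$$

**Tree scheme with greedy deployment.** For $t=0,\dots,N-1$:

1. Deploy $\theta_t$.
2. If $t$ has level 0, let $v_t$ be the average of $\nabla\ell(\theta_t;Z)$ over $B$ fresh samples.
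3. If $t$ has level $i\ge1$, let $v_t=v_{t-b(t)}+G(\theta_t,\theta_{t-b(t)};n_i,M_i)$.
4. Set $\theta_{t+1}=\theta_t-(\beta/L)v_t$.

The output $\hat\theta$ is uniform on $\theta_0,\dots,\theta_{N-1}$. The samples from $\mathcal D(\theta_{t-b(t)})$ needed in step 3 are drawn at time $t-b(t)$ and left unused until time $t$. Hence only the current iterate is ever deployed.

**Lemma 5.** *Assume A1, A2 and S, and let $G$ have order $k$ and overhead $\Lambda$. For each $\alpha\in(0,1]$ there are $\beta,K$, depending only on $\alpha$, with the following property. If $B\ge\max\{(Kq)^k,Kq\sigma_1^2\}$, then the scheme has cost $\lesssim\Lambda BN/q$, and*

$$\mathbb E\|F(\hat\theta)\|^2\le(1+\alpha)\bar\epsilon^2+C_\alpha\Big(\frac{L\Delta}{N}+\frac{\sigma_0^2}{B}\Big).$$

The scheme thus has the accuracy of batch size $B$ while paying for such a batch only once every $q$ steps. Appendix C proves the lemma, and Appendix D tunes the parameters to obtain our main result.

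> **Theorem 1.** *Assume A1 and A2, and let $\alpha\in(0,1]$. Define*
> $$\rho_2(T)=\Big(\frac{L\Delta\sigma_0}{T}\Big)^{2/3}+\frac{\sigma_0^2+(1+\sigma_1^2)L\Delta}{T},\qquad\rho_3(T)=\Big(\frac{L\Delta\sigma_0^{4/3}}{T}\Big)^{3/5}+\frac{\sigma_0^2+(1+\sigma_1^2)L\Delta}{T}.$$
> *For every $T\ge C_\alpha(1+\sigma_1^2)$, the tree scheme can be run at cost at most $T$ so that*
> $$\mathbb E\|F(\hat\theta)\|^2\le(1+\alpha)\bar\epsilon^2+C_\alpha\,\rho,$$
> *where:*
>
> *(a) under C, $\rho=\rho_2(T)$, and the scheme is first-order;*
>
> *(b) under W, $\rho=\rho_2(T)$;*
>
> *(c) under W, $\rho=\rho_3(T)$, and the scheme is first-order;*
>
> *(d) under S, if $T\ge C_\alpha d(1+\sigma_1^2)$, $\rho=\rho_2(T/d)$, and the scheme is first-order.*

To compare with (1), hold the other constants fixed and let $\bar\epsilon\to0$. With the best minibatch and step size, the analysis of Li and Wai gives an $O(\bar\epsilon^2)$-SPS solution in expectation from $O(\bar\epsilon^{-4})$ samples. Parts (a) and (b) need $O(\bar\epsilon^{-3})$ samples, and part (c) needs $O(\bar\epsilon^{-10/3})$.

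**Remark 1.** The rate $T^{-2/3}$ equals that of Fang et al. (2018) for a fixed distribution. Arjevani et al. (2023) proved it optimal for first-order methods under mean-squared smoothness. That condition is weaker than A1, so we do not claim a matching lower bound for Theorem 1.

## 4 Extension: Tight Complexity under Condition S Alone

The proof of (1) uses W and C only through S. Parts (a)–(c) of Theorem 1 use more, and for first-order schemes this is unavoidable.

> **Theorem 2.** *There is a universal $c_0\in(0,1)$ with the following property. Let $L,\Delta,\sigma_0,\bar\epsilon,\delta>0$ satisfy $\sigma_0^2\le L\Delta$ and $\bar\epsilon^2\le\delta\le c_0\sigma_0\bar\epsilon$. Then there is a dimension $d$ in which every randomized first-order scheme of cost at most*
> $$c_0\,L\Delta\,\sigma_0^2\,\bar\epsilon\,\delta^{-5/2}$$
> *has $\mathbb E\|F(\hat\theta)\|^2>\delta$ on some instance satisfying A1, A2 with $\sigma_1=0$, S, and $V(0)-\ell^\star\le\Delta$.*

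The proof is in Appendix E.

**Corollary 1.** *Let $L=\Delta=\sigma_0=1$, $\sigma_1=0$ and $a>1/2$. Under A1, A2 and S alone, first-order schemes of cost $T$ cannot guarantee $\mathbb E\|F(\hat\theta)\|^2\le C(\bar\epsilon^2+T^{-a})$ with $C$ independent of $d,\bar\epsilon,T$.*

*Proof.* We may take $C\ge1$. Apply Theorem 2 with $\delta=2C\bar\epsilon^2$ and the largest cost it permits, which has order $\bar\epsilon^{-4}$. Then $T^{-a}<\bar\epsilon^2$ for small $\bar\epsilon$, a contradiction. ∎

**Remark 2 (tightness).** Let $K$ be the constant of Lemma 5 for $\alpha=1$. Theorem 2 is tight up to a constant whenever $\delta\ge4K^2\bar\epsilon^2$.

To see this, estimate the drift by zero. The tree scheme uses only $n\le Kq$. For these $n$, (2) gives (3) with $k=2$ and with $\bar\epsilon$ replaced by $Kq\bar\epsilon$. Let $q$ be the largest power of two with $2Kq\bar\epsilon\le\sqrt\delta$. The hypotheses of Theorem 2 give $q\le(Kq)^2\le\sigma_0^2/\delta\le L\Delta/\delta$. So Lemma 5 applies with $B\asymp\sigma_0^2/\delta$ and $N\asymp L\Delta/\delta$. It yields $\mathbb E\|F(\hat\theta)\|^2\le\delta$ at cost $\lesssim BN/q\asymp L\Delta\sigma_0^2\bar\epsilon\,\delta^{-5/2}$.

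## 5 Conclusions

Under the assumptions of Li and Wai, unpaired samples suffice for the rate $T^{-2/3}$ with bias $(1+\alpha)\bar\epsilon^2$. For dimension-free first-order schemes, we obtain the exponent $2/3$ under C and $3/5$ under W, while the best exponent under S alone is exactly $1/2$. Whether $3/5$ can be raised to $2/3$ under W remains open.

## A Proof of Lemma 3

In this appendix and the next, $Z\sim\mathcal D(\theta)$ and $Z'\sim\mathcal D(\theta')$. Since $M\ge n^2$, the first part of the increment contributes at most $L^2r^2/n^2$, and it remains to estimate $c$. If $A=0$ then $c=0$, so assume $A>0$.

Let $R$ be the integer power of two with $nA/L\le R^2<4nA/L$. We will construct a possibly randomized map $\Psi$ such that

$$\mathbb E\|\Psi(z)-\nabla\ell(\theta;z)\|^2\le64\Lambda L^2R^2\ \text{ for all }z,\qquad\|\mathbb E\Psi(Z)-\mathbb E\Psi(Z')\|\le A/R.\tag{4}$$

Average $\nabla\ell(\theta;\cdot)-\Psi(\cdot)$ over $\Lambda M$ samples from each distribution, using independent randomization for each sample, and subtract the two averages. By (4), this estimates $c$ with mean squared error at most

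$$A^2/R^2+128L^2R^2/M\le513\,LA/n,$$

which proves (3).

**Case C.** Lemma 2 gives $\|\nabla\ell\|\le G_0:=\sqrt{2L\ell_{\max}}$. If $R\le\ell_{\max}/G_0$, take $\Psi=\nabla\ell(\theta;\cdot)$. Its two means differ by at most $2G_0\epsilon r\le A/R$. Otherwise take $\Psi=0$, and note that $G_0=2L\ell_{\max}/G_0<2LR$.

**Case W.** Applying Lemma 2 to $\ell(\cdot;z)-\ell(\cdot;z')$ gives

$$\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|^2\le4LL_0\|z-z'\|.\tag{5}$$

We use a classical net argument (Benyamini and Lindenstrauss, 2000, Chapters 1–2). Let $\mathcal N$ be a maximal subset of $\mathsf Z$ with pairwise distances at least $\eta:=4LR^2/L_0$. By (5), $\nabla\ell(\theta;\cdot)$ is $(L_0/R)$-Lipschitz on $\mathcal N$.

Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $\Psi$ be such an extension. Its two means differ by at most $(L_0/R)\epsilon r=A/R$. Every $z\in\mathsf Z$ lies within $\eta$ of $\mathcal N$, so

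$$\|\Psi(z)-\nabla\ell(\theta;z)\|\le L_0\eta/R+\sqrt{4LL_0\eta}=8LR.$$

The construction uses no knowledge of $\mathcal D$. To make it measurable in $\theta$, fix one net for each of the countably many values of $R$. Extend one point at a time along a fixed dense sequence, always choosing the admissible value of least norm, and then extend by continuity.

**Case S.** Use Gaussian smoothing (Nesterov and Spokoiny, 2017): $\Psi(z)=\nabla\ell(\theta+R\xi;z)$, with $\xi$ standard normal in $\mathbb R^d$. The first bound in (4) follows from A1. The difference of the means is $\mathbb E\nabla h(R\xi)=\mathbb E[h(R\xi)\xi]/R$. Its inner product with any unit vector is at most $A/R$. ∎

## B Proof of Lemma 4

Let $m=\lceil M/n\rceil\ge n^2$ and $a=n/(4Lm)$. Write $X=\nabla\ell(\theta;Z)$ and $X'=\nabla\ell(\theta;Z')$, so that $\mathbb EX-\mathbb EX'=c$. By A2 and (2), both have variance at most $\bar s^2:=8s^2$.

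**The estimator.** Given $x\in\mathbb R^d$, form a *probe* $\omega(x)$ as follows. For $i\le m$, draw independent copies $X_i$ of $X$ and $X_i',X_i''$ of $X'$. Define

$$Y_j=a\Big(\sum_{i\le j}(X_i-x)+\sum_{j<i\le m}X_i'-\sum_{i\le m}X_i''\Big),\qquad0\le j\le m.$$

Let $Y=Y_\kappa$, where $\kappa$ is independent and uniform on $\{0,\dots,m-1\}$. With $m$ further samples from each distribution, set

$$\omega(x)=\frac1m\sum_{i=1}^m\Big(\nabla\ell(\theta;Z_i)-\nabla\ell(\theta+Y;Z_i)-\nabla\ell(\theta;Z_i')+\nabla\ell(\theta+Y;Z_i')\Big).$$

Starting from $x_0=0$ and using fresh probes, compute

$$x_l=(1-1/l)\,x_{l-1}+\omega(x_{l-1})/l,\qquad l=1,\dots,n.$$

Return $x_n$ as the estimate of $c$. The cost is $\lesssim nm\le2M$.

**Step 1: moments of a probe.** Given $Y$, the probe has mean $c-\nabla h(Y)$ and variance at most $2L^2\|Y\|^2/m$. Each $Y_j$ has mean $aj(c-x)$ and variance at most $2a^2m\bar s^2$. By (2) and $m\ge n^2$,

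$$\mathbb E\|\omega(x)-c\|^2\le H+\frac{\|c-x\|^2}{8}+\frac{n^2\bar s^2}{4m^2}.\tag{6}$$

**Step 2: the bias is almost orthogonal to $c-x$.** We claim that

$$|\langle\mathbb E\nabla h(Y),c-x\rangle|\le\frac{5H}{n}+\frac{\|c-x\|^2}{4n}.\tag{7}$$

For each $i$, the vector $Y_j$ involves exactly one of $X_i,X_i'$. Its law is therefore unchanged if we generate the pairs $(X_i,X_i')$, independently over $i$, from an optimal $W_1$ coupling of $Z$ and $Z'$. Since (7) concerns only the individual laws of the $Y_j$, we may do so. Then (5) gives $\mathbb E\|X_i-X_i'\|^2\le H$.

Put $D_j=X_j-X_j'-x$. It has mean $c-x$ and variance at most $H$, and $Y_j-Y_{j-1}=aD_j$. Smoothness gives

$$|h(Y_j)-h(Y_{j-1})-a\langle\nabla h(Y_{j-1}),D_j\rangle|\le La^2\|D_j\|^2.$$

Telescoping and using $|h|\le A$, we obtain

$$\Big|\frac1m\sum_{j=1}^m\mathbb E\langle\nabla h(Y_{j-1}),D_j\rangle\Big|\le\frac{2A}{am}+La\big(H+\|c-x\|^2\big)\le\frac{2H}{n}+\frac{H+\|c-x\|^2}{4n}.\tag{8}$$

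It remains to replace $D_j$ by its mean. Fix $j$, and for $j\le i\le m$ let

$$g_i=\mathbb E[\nabla h(Y_{j-1})\mid X_i']-\mathbb E\nabla h(Y_{j-1}).$$

These are projections of $\nabla h(Y_{j-1})$ onto mutually orthogonal subspaces of $L^2$. They have equal norms, because $Y_{j-1}$ is symmetric in $X_j',\dots,X_m'$. Bessel's inequality and (2) give $\mathbb E\|g_j\|^2\le H/(m-j+1)$.

The vector $Y_{j-1}$ depends on the $j$th pair only through $X_j'$. Hence

$$\big|\mathbb E\langle\nabla h(Y_{j-1}),D_j-\mathbb ED_j\rangle\big|=\big|\mathbb E\langle g_j,D_j-\mathbb ED_j\rangle\big|\le\frac{H}{\sqrt{m-j+1}}.$$

The average over $j$ is at most $2H/\sqrt m\le2H/n$. Together with (8), this proves (7).

**Step 3: averaging.** Let $e_l=\mathbb E\|x_l-c\|^2$ and $u_l=l^2e_l$. We have

$$l(x_l-c)=(l-1)(x_{l-1}-c)+(\omega(x_{l-1})-c).$$

Expand the square and condition on $x_{l-1}$. By (7), the cross term contributes at most $10H+e_{l-1}/2$. Adding (6) gives

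$$u_l\le u_{l-1}+e_{l-1}+11H+n^2\bar s^2/m^2.$$

Let $Q=12H+n^2\bar s^2/m^2$. Since $e_0\le H$, we have $u_1\le Q$. For $l\ge2$, we have $u_l\le(1+(l-1)^{-2})u_{l-1}+Q$. As $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$, it follows that $u_n\le4nQ$. Therefore

$$e_n\le48H/n+4n^3\bar s^2/M^2,$$

which proves (3). ∎

## C Proof of Lemma 5

**Cost.** We have $1\le n_i^k\le B2^{-7ki/8}\le M_i$, so each call to $G$ is admissible. Since $B\ge q^2$, we also have $M_i\le2B2^{-5i/4}$. An epoch contains $2^{i-1}$ indices of level $i\ge1$. Its cost is thus $\lesssim B+\Lambda B\sum_i2^{-i/4}\lesssim\Lambda B$, and there are $N/q$ epochs.

**Tracking error.** By (2), $F$ grows at most linearly. Hence (3) and induction show that all iterates and directions are square integrable. Take $\beta\le1/4$, define $\nu,e$ as in Lemma 1, and put $\mu=[F(\theta)]$. Then $\mathbb E\|F(\hat\theta)\|^2=\mu^2$ and $\mu\le\nu+e$.

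Let $\zeta_u$ be the error of the batch average or increment estimate computed at time $u$. Then $v_t-F(\theta_t)$ is the sum of the $\zeta_u$ along the path $t,\,t-b(t),\dots$ down to level 0. This path contains at most one index of each level, and it contains $u$ exactly when $u\le t<u+b(u)$. Minkowski's inequality gives

$$e\le\sum_{i=0}^IE_i,\qquad E_i^2:=\frac{q2^{-i}}{N}\sum_{u\text{ of level }i}\mathbb E\|\zeta_u\|^2.$$

By A2, $E_0^2\le(\sigma_0^2+q\sigma_1^2\mu^2)/B\le\sigma_0^2/B+\mu^2/K$.

For $i\ge1$, put $b=q2^{-i}$ and $r_u=\|\theta_u-\theta_{u-b}\|$. We have $Lr_u\le\sum_{u-b\le t<u}\|v_t\|$, and these time intervals are disjoint within a level. Summing over the level,

$$\frac bN\sum_uL\,\mathbb Er_u\le b\nu,\qquad\frac bN\sum_uL^2\,\mathbb Er_u^2\le b^2\nu^2,\qquad\frac bN\sum_u\mathbb E\|F(\theta_u)\|^2\le b\mu^2.$$

Moreover $n_i\ge\frac K2\,b\,2^{i/8}$, and if $k=3$ then $n_i^3/M_i^2\le2^{-i/8}/B$. Given everything used before time $u$, the samples used at time $u$ are independent and have the required laws. So (3) applies conditionally. Using $q\sigma_1^2/B\le1/K$,

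$$E_i^2\lesssim2^{-i/8}\Big(\frac{\nu^2}{K^2}+\frac{\bar\epsilon\nu}{K}+\frac{\sigma_0^2+q\sigma_1^2(\mu^2+\bar\epsilon\nu)}{B}\Big)\lesssim2^{-i/8}\Big(\frac{\sigma_0^2}{B}+\frac{(\nu+\mu+\bar\epsilon)^2}{K}\Big).$$

Summing the square roots gives $e\le c_1\big(\sigma_0/\sqrt B+(\nu+\mu+\bar\epsilon)/\sqrt K\big)$ for a universal $c_1\ge1$. Choose $K=(4c_1/\beta)^2$ and use $\mu\le\nu+e$ to get

$$e\le\beta(\nu+\bar\epsilon)+2c_1\sigma_0/\sqrt B.\tag{9}$$

**Conclusion.** Insert (9) into Lemma 1 and solve the quadratic inequality:

$$\nu\le\frac{(1+\beta)\bar\epsilon+2c_1\sigma_0/\sqrt B}{1-3\beta/2}+\sqrt{\frac{2L\Delta}{\beta N}}.$$

By (9) again, for a universal $c_2$,

$$\mu\le(1+c_2\beta)\bar\epsilon+c_2\big(\sigma_0/\sqrt B+\sqrt{L\Delta/(\beta N)}\big).$$

Square this using $(x+y)^2\le(1+\beta)x^2+(1+1/\beta)y^2$, and choose $\beta$ so that $(1+\beta)(1+c_2\beta)^2\le1+\alpha$. ∎

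## D Proof of Theorem 1

Take an estimator of order $k$ and overhead $\Lambda$. For $\delta>0$, put $B_0=1+\sigma_0^2/\delta$ and $N_0=1+L\Delta/\delta$. Let $q$ be the largest power of two not exceeding $\min\{B_0^{1/k},N_0\}$, and set

$$N=q\lceil N_0/q\rceil\le2N_0,\qquad B=\lceil K^kB_0+Kq\sigma_1^2\rceil.$$

Lemma 5 gives $\mathbb E\|F(\hat\theta)\|^2\le(1+\alpha)\bar\epsilon^2+C_\alpha\delta$. The cost is at most

$$C_\alpha\Lambda\big(B_0+N_0B_0^{1-1/k}+\sigma_1^2N_0\big)\le C_\alpha\Lambda\Big(1+\sigma_1^2+\frac{\sigma_0^2+(1+\sigma_1^2)L\Delta}{\delta}+\frac{L\Delta\,\sigma_0^{2-2/k}}{\delta^{2-1/k}}\Big).$$

Take $\delta$ to be a large multiple of $\rho_k(T/\Lambda)$, and let $T/\Lambda$ exceed a large multiple of $1+\sigma_1^2$, both multiples depending only on $\alpha$. Then the cost is at most $T$. Lemma 3 gives (a), (b) and (d), and Lemma 4 gives (c). ∎

## E Proof of Theorem 2

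We first build a normalized instance with parameters $\lambda\ge4$, $p\in(0,1]$ and an integer $m\ge1$. It has $m$ hidden directions. Deployment switches on a slope in the next direction, and only a fraction $p$ of the samples reveal it.

**Step 1: switches.** For $y\in\mathbb R^m$, let $D_j(y)$ be $(\lambda-|y_j|)/(\lambda-2)$ clipped to $[0,1]$. Set

$$S_i=\min\Big\{1,\sum_{j\le i}D_j^2\Big\},\qquad S_0=0,\qquad w_i=S_i-S_{i-1}.$$

Then $w_i\ge0$ and $\sum_iw_i\le1$. We claim that

$$\sum_i|w_i(y)-w_i(y')|\le8\|y-y'\|/\lambda.\tag{10}$$

Along a unit-speed segment, all these functions are Lipschitz and hence differentiable almost everywhere. At a point of differentiability, let $i^*$ be the first index with $S_{i^*}=1$, or $m+1$ if there is none. For $i\ge i^*$, the function $S_i$ is at its maximum and has derivative zero. Therefore

$$\sum_i|\dot w_i|\le4\sum_{j<i^*}D_j|\dot D_j|\le4\|\dot D\|\le8/\lambda.$$

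Integrating proves (10).

**Step 2: the chain.** Let $\psi_\tau(0)=0$, and let $\psi_\tau'(x)$ be $2-|x|/\tau$ clipped to $[0,1]$. Thus $\psi_\tau(x)=x$ on $[-\tau,\tau]$, $|\psi_\tau|\le3\tau/2$, and $\psi_\tau'$ is $(1/\tau)$-Lipschitz. For $\xi\sim\mathrm{Bernoulli}(p)$, define

$$f(x;y,\xi)=\sum_{i=1}^m\Big[\psi_\lambda(x_i)-\psi_1(x_i)+w_i(y)\Big(\psi_1(x_i)+\big(\tfrac\xi p-1\big)\psi_{1/p}(x_i)\Big)\Big]+\frac{2\xi}{p^2}.$$

Its mean is $\bar f(x;y)=\sum_i[\psi_\lambda(x_i)-(1-w_i(y))\psi_1(x_i)]+2/p$. The following properties hold.

- The function $f$ is separable and $\frac94$-smooth in $x$, and $f\ge-2m\lambda-2/p$.
- The variance of $\nabla f$ is at most $p^{-1}\sum_iw_i^2\le1/p$, and $\|\nabla\bar f\|\le\sqrt m$.
- By (10), $\bar f(x;\cdot)$ is $(12/\lambda)$-Lipschitz.
- If $i$ is the first index with $|x_i|<\lambda$, then the $i$th coordinate of $\nabla\bar f(x;x)$ equals 1. Indeed, either $|x_i|\ge2$ and $\psi_1'(x_i)=0$, or $|x_i|<2$ and $w_i(x)=1$.

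**Step 3: embedding.** Let $U\in\mathbb R^{d\times m}$ have orthonormal columns $u_i$. Let $\chi:\mathbb R^d\to[0,1]$ be a radial cutoff that equals 1 for $\|\theta\|\le2R$ and 0 for $\|\theta\|\ge3R$, with gradient $O(1/R)$ and Hessian $O(1/R^2)$. Let $\Omega\ge0$ be radial and zero for $\|\theta\|\le R$. Its radial slope increases linearly from 0 at radius $R$ to $\sqrt m+1$ at radius $2R$, and is constant afterwards.

Let $\mathcal D(\phi)$ be the law of $(\phi,\xi)$, and set

$$\ell(\theta;(\phi,\xi))=\chi(\theta)\chi(\phi)\,f(U^\top\theta;U^\top\phi,\xi)+\Omega(\theta).$$

Both $f$ and $\nabla f$ are bounded in terms of $m,\lambda,p$. So for $R$ large, independently of $d$, the instance is 3-smooth, has gradient variance at most $2/p$, and satisfies S with constant $13/\lambda$. Also $V(0)-\ell^\star\le2m\lambda+4/p$. Furthermore,

$$\|F(\theta)\|\ge\tfrac12\quad\text{if }\|\theta\|\ge2R\text{ or }|\langle u_m,\theta\rangle|<1.\tag{11}$$

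For $\|\theta\|\ge2R$, this follows from $\|F(\theta)\|\ge(\sqrt m+1)-\sqrt m-O(1/R)$. Otherwise, the last property in Step 2 gives an $i$ with $\langle F(\theta),u_i\rangle\ge1-(\sqrt m+1)\lambda/R$.

**Step 4: the directions stay hidden.** Consider a scheme of cost $T\le m/(4p)$, and draw $U$ uniformly at random. Let the *count* be the number of samples drawn so far with $\xi=1$. In a simulated run, answer each evaluation at count $k$ with the columns $u_i$, $i>k$, replaced by zero.

Call a deployed, queried or output point $\theta$ *bad* if $\|\theta\|\le3R$ and $|\langle u_i,\theta\rangle|\ge1$ for some $i$ exceeding the count at the time it is chosen. Condition on the scheme's randomness and on all the $\xi$'s. While the count is below $i$, the simulated run depends only on $u_1,\dots,u_{i-1}$. Given these, $u_i$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality and a union bound, a bad point occurs with probability at most $9R^2m(T+1)/(d-m)$. This is at most $1/4$ for large $d$.

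If no point is bad, every simulated answer is correct. To check this, consider an evaluation at $\theta$, at count $k<m$, of a sample $(\phi,\xi)$ whose model $\phi$ was chosen at count $k_0\le k$. If $\|\theta\|$ or $\|\phi\|$ is at least $3R$, the answer does not involve $U$.

Otherwise $D_j(U^\top\phi)=1$ for all $j>k_0$. Hence the weights are unchanged by zeroing the columns beyond $k$, and $w_i=0$ for $i>k_0+1$. Now take $i>k$, so that $|\langle u_i,\theta\rangle|<1$. If $w_i\ne0$, then $k=k_0$, which forces $\xi=0$. In either case the $i$th summand of $f$ vanishes on $(-1,1)$. So the value and the gradient agree with the simulation.

By Markov's inequality, the count reaches $m$ with probability at most $pT/m\le1/4$. Thus, with probability at least $1/2$, the true and simulated runs coincide and the output satisfies the condition in (11). Averaging over $U$, some fixed $U$ has $\mathbb E\|F(\hat\theta)\|^2\ge1/8$.

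**Step 5: scaling.** Put $g=3\sqrt\delta$. Replace $\ell(\theta;z)$ by $\frac{3g^2}{L}\ell(\frac{L\theta}{3g};z)$ and $\mathcal D(\phi)$ by $\mathcal D(\frac{L\phi}{3g})$. This multiplies gradients by $g$, so $\mathbb E\|F(\hat\theta)\|^2\ge9\delta/8$. Choose

$$\lambda=\frac{13g}{\bar\epsilon},\qquad p=\frac{24g^2}{\sigma_0^2},\qquad m=\Big\lfloor\frac{L\Delta}{12g^2\lambda}\Big\rfloor.$$

The hypotheses give $\lambda\ge39$, $\delta\le c_0^2\sigma_0^2$ and $\delta^{3/2}\le c_0^2L\Delta\bar\epsilon$. Hence $p\le1$ and $m\ge1$ when $c_0$ is small.

The scaled instance is $L$-smooth, has variance at most $2g^2/p\le\sigma_0^2$, and satisfies S with constant $13g/\lambda=\bar\epsilon$. Its initial gap is at most

$$\frac{3g^2}{L}\Big(2m\lambda+\frac4p\Big)\le\frac\Delta2+\frac{\sigma_0^2}{2L}\le\Delta.$$

Finally, $m/(4p)\gtrsim L\Delta\sigma_0^2\bar\epsilon\,\delta^{-5/2}$, which proves the theorem for small enough $c_0$. ∎
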